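# Polynomial-time single index regression at the univariate minimax rate for links of finite type

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the computational cost of optimal regression in a single index model with an unknown, possibly non-monotone link. The p predictors and the index are bounded, the design is otherwise arbitrary, and the errors are independent and subgaussian. The link has Hölder smoothness β > 1 and is of finite type, meaning that a bi-Lipschitz change of variable turns it into a polynomial of bounded degree. For index vectors of L₁ norm at most n, we construct an estimator that uses polynomially many arithmetic operations and has mean squared error $O(n^{-2\beta/(2\beta+1)}+p^C/n)$. When p is at most a small power of n, this is the univariate minimax rate, with no logarithmic or dimension-dependent factor. The estimator does not estimate the index, and we show that a comparable fit by an index and a Lipschitz link is NP-hard to find. For sparse models with independent observations, the rate extends to p much larger than n under a minimal signal condition.

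*Keywords:* Single index model; Minimax rate; Computational complexity; Fixed design; Variable selection

## 1. Introduction

Index models are meant to retain the flexibility of nonparametric regression while avoiding the curse of dimensionality. The simplest of them is

$$Y_i=\mu_i+\varepsilon_i,\qquad \mu_i=f^*(X_i^T\alpha^*),\qquad i=1,\dots,n,\tag{1}$$

where both the link $f^*$ and the vector $\alpha^*\in\mathbb R^p$ are unknown. Stone [18] asked whether the regression function can be estimated with squared error $n^{-2\beta/(2\beta+1)}$, as if $\alpha^*$ were known. Statistically, the answer is yes. Joint least squares attains this rate up to logarithms [11, Chapter 22], and Gaïffas and Lecué [8] attain it by aggregating over a lattice of directions. The first method requires global non-convex optimization, and the cost of the second is exponential in p.

Radchenko [16] sought a computable estimator that needs neither a monotone link nor the linearity condition of inverse regression. His L₁-constrained spline estimator has squared error of order $(\log n/n)^{4/5}$ for β = 2, with deterministic predictors whose number may exceed n. That result assumes identifiability, a restricted eigenvalue bound, a regular distribution of the index, and that the best marginal predictor is active. It also concerns a global minimizer, which the accompanying path algorithm is not shown to reach in polynomial time. The sparse estimator of Alquier and Biau [1] likewise comes without a running time bound.

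The polynomial-time results known to us restrict the link or the design. For monotone Lipschitz links and bounded predictors, Kakade et al. [13] obtain squared error $(p\log n/n)^{1/3}$. Lanteri et al. [14] reach the univariate rate up to logarithms under the linearity condition and a coarse form of monotonicity. For Gaussian predictors, Damian et al. [5] determine the sample size needed to recover the index efficiently with a general link. The closest result is that of Wu and Maggioni [23]. In a more general manifold model they allow non-injective links, and in the one-dimensional case they obtain $n^{-4/5}$ up to logarithmic factors and powers of p. They impose geometric and sampling conditions on the predictors and a bound on the noise.

This paper makes the following contributions.

1. For links of finite type with β > 1, every bounded design, and $p\le n^c$, the univariate minimax rate is attained in polynomial time, up to a constant that does not depend on p. The estimator adapts to β. Nonconstant analytic links are of finite type, as is an open dense set of $C^2$ links.
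2. Obtaining such a guarantee from an index vector and a Lipschitz link is shown to be NP-hard, already for $f^*(u)=u^2$.
3. For independent observations and a sparse $\alpha^*$ in the unit L₁ ball, the active predictors are recovered exactly in polynomial time, provided each carries enough information not contained in the others. The univariate rate then holds with up to $n^c$ active predictors, even when p is exponentially large.

Section 2 explains the approach and Section 3 defines the estimator. Section 4 states the main result, Section 5 treats sparse models, and Section 6 concludes. Assumptions and proofs are in the appendices.

## 2. Methodology

We write $\|\cdot\|$ for the Euclidean norm, $|I|$ for the length of an interval, and $u_i=X_i^T\alpha^*\in[-1,1]$. Running time is the number of real arithmetic operations, comparisons and random draws.

**Definition.** A function f on [−1, 1] is of *type (k, L)* if $f=F\circ\xi$, where F is a real polynomial of degree between 1 and k with leading coefficient ±1, and all difference quotients of $\xi:\mathbb R\to\mathbb R$ lie in $[1/L,L]$.

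Since ξ is arbitrary, this is a nonparametric class. It contains every smooth link whose critical points have finite order.

**Proposition 1.** *Suppose that $f'$ is the product of a nonzero polynomial and a continuous function with no zeros on [−1, 1]. Then f is of type (k, L) for some k and L.*

The proposition covers nonconstant real analytic functions on [−1, 1], including the quadratic and oscillating links used in [16]. It also covers all $C^2$ functions with $|f'|+|f''|>0$.

With an arbitrary design, $\alpha^*$ need not be identifiable. One might still try to find some index that fits well. The next result rules this out. It is related to the NP-hardness of real phase retrieval [7].

**Proposition 2.** *Fix an integer $A\ge1$. Suppose that a randomized polynomial-time procedure returns $\hat\alpha$ with $\|\hat\alpha\|_1\le1$ and a $p^A$-Lipschitz function $\hat f$. Suppose also that*

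$$E\,\frac1n\sum_i\{\hat f(X_i^T\hat\alpha)-\mu_i\}^2\le Ap^An^{-1/A}$$

*whenever $f^*(u)=u^2$, $\|\alpha^*\|_1=1$, $|X_{ij}|\le1$ and the errors are zero. Then an NP-complete problem can be solved in randomized polynomial time.*

We therefore estimate the vector μ directly. The construction rests on two observations.

First, for every level c, the function $f^*-c$ is comparable to a polynomial of degree at most k. Regressing the residuals on polynomials in X, separately on each level set of the current fit, thus removes a fixed fraction of the error. This iteration is the level-set boosting of Globus-Harris et al. [9]. Because our comparison is two-sided, it also gives a *pointwise* error bound at every observation of low leverage. Most observations can then be sorted into about $m=n^{1/(2\beta+1)}$ narrow groups without using their own responses. The sampling scheme follows [6], and the successive screening resembles that of [3].

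Second, within each group μ is close to a polynomial in $u_i$ of degree less than a constant r. Fitting a polynomial in X to each group would multiply the risk by a power of p. However, the coefficient vectors of all these polynomials lie in one unknown subspace of dimension r. This is the shared-subspace problem of multi-task learning [2], for which fast rates have relied on design assumptions, as in [4]. We relax the subspace to a positive definite matrix on an exterior power. Every such matrix yields a smoother with at most r degrees of freedom, and a good matrix can be learned with a log-determinant potential, a device familiar from online optimization [12].

## 3. Fitting algorithm

The algorithm is given k, L and a range $1<\beta_0\le\beta\le\beta_1$. Let $r>k$ be the integer in Lemma 1 of Appendix B. Let $\phi(x)\in\mathbb R^D$ list the monomials of degree less than r, so that $D\le(p+1)^r$. Put

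$$\theta=\frac{2\beta_0-2}{4\beta_0+3}\in(0,1/2),\qquad d_Z(c)=\min\{1,\operatorname{dist}(c,Z)\}.$$

The constants $c_0,n_0,\tau,C_1$ are fixed in Appendix B. If $p>n^{c_0}$ or $n<n_0$, the algorithm returns zero. Otherwise it computes a candidate for every pair (m, Z), where m is an integer with $n^{1/(2\beta_1+1)}\le m\le\lceil n^{1/3}\rceil$, and Z is a set of at most k points of $m^{-k}\mathbb Z\cap[-3,3]$. The set Z is a guess at the critical values of the link.

Sections 3.1–3.3 describe one candidate. An observation is *read* when that candidate first uses its response.

### 3.1. Localization

The intervals of level $j\ge0$ have length $2^{1-j}$ and midpoint in $2^{-j}\mathbb Z\cap[-2,2]$. An interval I with midpoint c is *terminal* if

$$|I|\le\max\{d_Z(c)^{1-1/k}/m,\;m^{-k}\}.\tag{2}$$

Each interval holds a pool of unread observations. Initially all observations are in the pool of [−1, 1]. Nonterminal intervals are processed level by level, with parameters

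$$J=\lceil D\log n\rceil,\qquad \delta=|I|/J,\qquad \lambda=JD\,\delta^{-2}\log^5n .$$

Algorithm 1 is called repeatedly while the pool of I has at least λ members. The remaining members are then read.

**Algorithm 1 (halving an interval).** Let S be the pool of I and N its size at the start of the call. The vector $g\in\mathbb R^S$ takes values in the grid of J + 1 equally spaced points of I. For the current S and g, let Π be the orthogonal projection onto the vectors $(w_{g_i}^T\phi(X_i))_{i\in S}$, with one free $w\in\mathbb R^D$ for each grid point.

- **A.** Set every $g_i$ to the left endpoint of I.
- **B.** Repeat $\lceil\log^2n\rceil$ times:
  - (a) Sample each $i\in S$ independently with probability $\pi_i=\min\{1,\lambda(\Pi_{ii}+1/N)\}$, and read the sampled observations.
  - (b) Set $z_i=(Y_i-g_i)/\pi_i$ if i was sampled, and $z_i=0$ otherwise.
  - (c) Replace g by $g+\Pi z$, with each coordinate rounded to the nearest grid point. Delete the sampled observations from S.
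- **C.** Move each $i\in S$ with $\Pi_{ii}\le4JD/N$ to the pool of the next-level interval whose midpoint is nearest to $g_i$.

### 3.2. Estimates for the observations that are read

Call a nonterminal interval *exceptional* if $|I|>m^{\theta-1}$ or $d_Z(c)<m^{-\theta}$, and *ordinary* otherwise. An observation read at an exceptional interval is estimated by the midpoint c.

Ordinary intervals are collected into blocks according to the value of $\lfloor cm^{1-\theta}\rfloor$. Within each block, observations are read one at a time. Each is estimated just before it is read, by the forecaster of Vovk [21]. Numbering the observations of a block in reading order and writing $\phi_t=\phi(X_t)$, the estimate is

$$\hat\mu_t=\phi_t^T\Big(n^{-6r}\,\mathrm{Id}+\sum_{l\le t}\phi_l\phi_l^T\Big)^{-1}\sum_{l<t}Y_l\phi_l .$$

### 3.3. Pooling

Split each terminal pool into as few groups of size at most $\lceil n/m\rceil$ as possible, and number all the groups $b=1,\dots,M$. For group b, let $c_b$ be the midpoint of its interval and $y_b$ the vector of the $Y_i-c_b$. Let $\Phi_b$ be the matrix with rows $\phi(X_i)^T$, and $\Pi_b$ the projection onto its column space.

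Let $T_b$ be the r-th exterior power, that is, the matrix of r × r minors, of the block diagonal matrix $\operatorname{diag}(\Phi_b,n^{-3r}\mathrm{Id}_r)$. It acts on $\bigwedge^r\mathbb R^{D+r}$, which has dimension $K=\binom{D+r}{r}$. For a vector x indexed by the group and padded with r zeros, define symmetric K × K matrices by

$$\omega^TA_b\,\omega=\|T_b\omega\|^2,\qquad \omega^TR_b(x)\,\omega=\|x\wedge T_b\omega\|^2 .$$

**Algorithm 2 (pooled smoothing).** Set $B=D\log^2n$, $\eta=1/(36B\sqrt m)$ and $H_1=\mathrm{Id}_K$. For $b=1,\dots,M$:

- **A.** Put $t_b=\operatorname{tr}(H_b^{-1}A_b)$, and define the symmetric matrix $\Gamma_b$ by
$$x^T(\mathrm{Id}-\Gamma_b)x=\operatorname{tr}\{H_b^{-1}R_b(x)\}/t_b .$$
- **B.** Read the group and compute
$$z_b=\Pi_by_b,\qquad \hat\rho_b=z_b^T(\mathrm{Id}-\Gamma_b)z_b,\qquad v_b=\min\Big\{B,\sum_i(\Pi_b)_{ii}\,y_{bi}^2\Big\}.$$
- **C.** Set $\hat\nu_b=\Gamma_by_b$ if $\hat\rho_b\le16B$, and $\hat\nu_b=z_b$ otherwise. Estimate μ on the group by $c_b+\hat\nu_b$.
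- **D.** With $\kappa_b=\min\{1,16B/\hat\rho_b\}$, update
$$H_{b+1}=H_b+(\eta/t_b)\{\kappa_bR_b(z_b)-(v_b+\tau)A_b\}.$$

The candidate is *retained* if

$$\Xi:=\sum_{b=1}^M\{\min(\hat\rho_b,16B)-v_b-\tau\}\le m .$$

### 3.4. Selection

Among the retained candidates, choose one that minimizes $\|Y-\hat\mu\|^2+2C_1m$, and truncate its coordinates to [−1, 1]. If no candidate is retained, return zero.

## 4. Theoretical investigation

Assumptions A1–A4 are stated in Appendix A. They require bounded predictors and index with $\|\alpha^*\|_1\le n$, independent subgaussian errors, a β-Hölder link, and type (k, L). Throughout, C and c denote positive constants that depend only on $k,L,\beta_0,\beta_1$, except where c is specified as a level or midpoint.

**Theorem 1.** *The estimator of Section 3 uses at most $Cn^C$ operations. Under A1–A4, for every deterministic design and every $\beta\in[\beta_0,\beta_1]$,*

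$$E\,\frac1n\|\hat\mu-\mu\|^2\le C\Big(n^{-2\beta/(2\beta+1)}+\frac{p^C}{n}\Big).\tag{3}$$

*In particular, the risk is $O(n^{-2\beta/(2\beta+1)})$ uniformly over $p\le n^c$.*

The first term cannot be improved by any estimator. Take p = 1, equally spaced points and Gaussian errors, and add the usual bump functions [19, Section 2.6] to the link u/2. As β > 1, the resulting links have slopes in [1/4, 3/4] for large n. They satisfy A3 and A4, so the classical lower bound applies.

The predictors in Theorem 1 may be discrete or collinear, and they may concentrate near the critical points of the link. The bound also holds out of sample.

**Corollary 1.** *Let $(X_i,Y_i)$ be independent and identically distributed, with A1–A4 holding almost surely, conditionally on the predictors. There is a randomized estimator $\hat\mu(\cdot)$, computable at any point in $Cn^C$ operations, for which $E\int\{\hat\mu(x)-f^*(x^T\alpha^*)\}^2\,dP_X(x)$ obeys the bound (3).*

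There is conditional evidence that A4 cannot simply be dropped. Let X be uniform on $\{\pm1\}^p$, let q be odd, and let $\alpha^*$ have q entries equal to 1/q and the rest zero. For small $a=a(q)>0$, the link $a\sin(\pi qu/2)$ satisfies A3 and produces ±a times a parity of q variables, whereas $\alpha^*=0$ produces zero. If Theorem 1 held under A1–A3 alone, such noisy parities could be detected in time $O(p^{C})$ with an exponent independent of q. No such algorithm is known; see [20].

## 5. Extension to the sparse high-dimensional setting

Now let the observations be independent and identically distributed. Let $\mathcal A^*$ be the support of $\alpha^*\neq0$, let $s=|\mathcal A^*|$, and put $\gamma_n=\sqrt{\log(np)/n}$. Writing $X_{-j}$ for all predictors except the j-th, define

$$V_j=E\operatorname{Var}\{f^*(X^T\alpha^*)\mid X_{-j}\}.$$

**Theorem 2.** *There is a constant $C_2$, depending only on k and L, with the following property. Assume the conditions of Corollary 1, together with $\|\alpha^*\|_1\le1$ and*

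$$\min_{j\in\mathcal A^*}V_j\ge C_2\gamma_n.\tag{4}$$

*Then a procedure using $C(np)^C$ operations recovers $\mathcal A^*$ with probability at least $1-C/n$. Its risk, both in and out of sample, is at most $C(n^{-2\beta/(2\beta+1)}+s^C/n)$.*

The procedure deletes one predictor at a time, as in [15], and compares the errors of sequential forecasts. It then applies Section 3 to the selected predictors. Details are in Appendix C.

To interpret (4), suppose that each active predictor has a conditional density bounded by L given the others. By Lemma 1(ii), $f^*(X^T\alpha^*)$ falls in any given interval of length $c|\alpha_j^*|^k$ with probability at most 1/2, conditionally on $X_{-j}$. Hence $V_j\ge c|\alpha_j^*|^{2k}$. If the active coefficients do not change with n, exact selection and the univariate rate therefore hold whenever $\log p=o(n)$.

For comparison, Corollary 1 of [16] gives $(\log n/n)^{4/5}$ for $s\log p\le n^{1/5-\epsilon}$. The two sets of assumptions are not nested. In particular, [16] needs no minimal signal and also estimates $\alpha^*$.

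## 6. Conclusions

For smooth links of finite type and $p\le n^c$, a single index regression function can be estimated in polynomial time at the rate available when the index is known. Neither monotonicity of the link nor regularity of the bounded design is needed, although fitting the index itself is NP-hard.

The exponents in the running time and in $p^C/n$ grow quickly with k and $\beta_1$, so we make no claim of practical performance. The results do not cover links that are constant on an interval, or sparse models with $p\gg n$ that violate (4).

## Appendix A. Theoretical assumptions

Fix an integer $k\ge2$ and constants $L\ge4$ and $1<\beta_0\le\beta_1$.

- **A1.** $|X_{ij}|\le1$ and $|X_i^T\alpha^*|\le1$ for all i and j, and $\|\alpha^*\|_1\le n$.
- **A2.** The errors are independent, and $E e^{t\varepsilon_i}\le e^{L^2t^2/2}$ for all real t.
- **A3.** On [−1, 1], $|f^*|\le1$ and the derivatives of $f^*$ up to order $\lceil\beta\rceil-1$ are bounded by L. The last of them is Hölder continuous with exponent $\beta+1-\lceil\beta\rceil$ and constant L. Here $\beta\in[\beta_0,\beta_1]$.
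- **A4.** $f^*$ is of type (k, L).

By A2, the errors have mean zero and variances $\sigma_i^2\le L^2$, which may be unequal and unknown.

## Appendix B. Proof of Theorem 1

There are $n^{O(1)}$ candidates. Each involves polynomially many operations on matrices of polynomial size, which gives the running time.

Put $\Lambda=(D\log n)^{r+13}$. Choose $c_0$ small and $n_0$ large, so that for $p\le n^{c_0}$ and $n\ge n_0$ every candidate satisfies

$$\Lambda^2\le m^{\theta/k}.\tag{5}$$

We enlarge $n_0$ whenever a statement requires n to be large. Outside this range the risk is at most one and (3) is trivial.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-c\log^2n}$. Polynomially many such events hold simultaneously w.o.p.

Each candidate decides what to read using only earlier responses and auxiliary randomness. Given its history, the unread errors are therefore independent and have their original laws. If each $a_i$ is determined before $Y_i$ is read, the exponential supermartingales with $t=\pm1/(2L^2)$ show that w.o.p.

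$$\Big|\sum_i\varepsilon_ia_i\Big|\le\frac14\sum_ia_i^2+\log^2n.\tag{6}$$

Let W be the D × r matrix with $W^T\phi(x)=((x^T\alpha^*)^l)_{0\le l<r}$. Its columns have L₁ norm at most $n^r$. Write $y_b=\nu_b+\varepsilon_b$, where $\nu_b$ has entries $\mu_i-c_b$. The following lemmas are proved in Appendix D.

**Lemma 1.** *Assume A3 and A4.*

*(i) For each real c there is a polynomial $P_c$ of degree at most k such that $P_c=e_c\cdot(f^*-c)$ on [−1, 1], where $L^{-k}\le e_c\le L^k$.*

*(ii) There is a set $Z^*$ of at most k reals with the following property. For every interval I with midpoint c and $|I|\le2$, the preimage of I under $f^*$ is a union of at most k intervals, each of length at most $C|I|\{|I|+d_{Z^*}(c)\}^{1/k-1}$.*

*(iii) There is an integer $r=r(k,\beta_1)>k$ with the following property. On any union of at most k subintervals of [−1, 1] of length at most $h\le1$, the function $f^*$ is within $Ch^\beta$ of a polynomial of degree less than r whose coefficients are bounded by $Ch^{-r}$.*

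**Lemma 2.** *W.o.p., every observation entering the pool of an interval I has $\mu_i\in I$, and at most $\Lambda/|I|^2$ observations are read at each nonterminal I.*

**Lemma 3.** *Algorithm 2 is well defined, and $\hat\nu_b$ lies in the range of $\Pi_b$. Condition on the history at its start, and suppose that $M\le Cm$ and $\|\nu_b\|_\infty\le1/m$ for all b.*

*(i) W.o.p., either $\Xi>m$ or*
$$\sum_b\|\hat\nu_b-\Pi_b\nu_b\|^2+\Big|\sum_b\varepsilon_b^T(\hat\nu_b-\Pi_b\nu_b)\Big|\le Cm .$$

*(ii) If there are $a_b\in\mathbb R^r$ with $\|a_b\|\le n^{3r}$ and $\|\nu_b-\Phi_bWa_b\|^2\le\tau-2$ for all b, then $\Xi\le m$ with probability at least $1-2/n$.*

**Step 1: counting intervals.** By (2), a nonterminal interval of length Δ has $\Delta>m^{-k}$ and $d_Z(c)<(m\Delta)^{k/(k-1)}$. At most $C(1+\min(a,1)/\Delta)$ intervals of length Δ have $d_Z(c)<a$. Summing over dyadic $\Delta\in(m^{-k},2]$ bounds the number of nonterminal intervals by

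$$C\sum_\Delta\Big(1+\frac{\min\{1,(m\Delta)^{k/(k-1)}\}}{\Delta}\Big)\le Cm .$$

Each feeds at most five pools, so $M\le Cm$. Since

$$\min\{m^{-\theta},(m\Delta)^{k/(k-1)}\}\le m^{-\theta/k}\,m\Delta,$$

at most $Cm^{1-\theta/k}\log m$ intervals are exceptional. Terminal intervals have length at most 1/m. Thus Lemma 3 applies on the event of Lemma 2.

**Step 2: retained candidates do not overfit.** Let $\mathcal R$ be the set of observations read during localization. Then

$$\varepsilon^T(\hat\mu-\mu)=\sum_{i\in\mathcal R}\varepsilon_i(\hat\mu_i-\mu_i)-\sum_b\varepsilon_b^T(\mathrm{Id}-\Pi_b)\nu_b+\sum_b\varepsilon_b^T(\hat\nu_b-\Pi_b\nu_b).$$

In the first two sums, each coefficient is determined before the corresponding response is read. The squares of these coefficients sum to at most $\|\hat\mu-\mu\|^2$. By (6) and Lemma 3(i), there is a constant $C_1$ such that w.o.p. all retained candidates satisfy

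$$|\varepsilon^T(\hat\mu-\mu)|\le\tfrac14\|\hat\mu-\mu\|^2+C_1m.\tag{7}$$

**Step 3: one candidate is accurate.** Take $m=m_*=\lceil n^{1/(2\beta+1)}\rceil$, and obtain Z by rounding $Z^*\cap[-3,3]$ to the grid. Then $d_Z\le d_{Z^*}+m^{-k}$ on [−2, 2]. For intervals with midpoint in [−2, 2] and length at least $m^{-k}/2$, Lemma 1(ii) therefore holds with Z in place of $Z^*$.

*Terminal intervals.* An occupied terminal interval has length at least $m^{-k}/2$. By (2), its preimage consists of at most k intervals of length at most C/m. Lemma 1(iii) provides $a_b$ with $\|a_b\|\le Cn^r$ and

$$\|\nu_b-\Phi_bWa_b\|^2\le C(n/m)\,m^{-2\beta}\le C.$$

Fix τ to be this last constant plus 2. By Lemma 3, with probability $1-O(1/n)$ the candidate is retained and

$$\sum_b\|\hat\nu_b-\nu_b\|^2=\sum_b\|\hat\nu_b-\Pi_b\nu_b\|^2+\sum_b\|(\mathrm{Id}-\Pi_b)\nu_b\|^2\le Cm .$$

*Exceptional intervals.* By Lemma 2, each contributes squared error at most Λ. By Step 1 and (5), their total contribution is at most Cm.

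*Ordinary intervals.* These have length at least $m^{-1-\theta}$, so at most $C\Lambda m^{3+2\theta}$ observations are read at them. All ordinary intervals of one block lie in an interval of length $3m^{\theta-1}$ whose midpoint has $d_Z\ge m^{-\theta}$. Its preimage consists of at most k intervals of length at most $Cm^{2\theta-1}$.

For each block, Lemma 1(iii) thus gives a nonrandom w with $\|w\|\le Cn^{2r}$, such that the values $Q_i=w^T\phi(X_i)$ satisfy

$$\sum_i(Q_i-\mu_i)^2\le C\Lambda\, m^{3+2\theta-2\beta(1-2\theta)}\le C\Lambda\, m^{1-\theta}\le Cm .$$

Here the sum is over all observations read at ordinary intervals, and the second inequality uses the definition of θ.

Theorem 1 of [21] states the following for the forecaster with ridge parameter a. On any sequence of at most n pairs with $\|\phi_t\|_\infty\le1$, its squared loss exceeds that of any fixed w by at most

$$a\|w\|^2+D\max_tY_t^2\,\log(1+n/a).$$

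With $a=n^{-6r}$, this is at most Λ w.o.p. There are at most $Cm^{1-\theta}$ blocks, so

$$\sum_i(\hat\mu_i-\mu_i)^2\le\sum_i(Q_i-\mu_i)^2+2\sum_i\varepsilon_i(\hat\mu_i-\mu_i)-2\sum_i\varepsilon_i(Q_i-\mu_i)+Cm .$$

Two applications of (6) bound the left side by Cm.

Altogether, with probability $1-O(1/n)$ this candidate is retained and has total squared error $\ell_*\le Cm_*$.

**Step 4: selection.** Consider a retained candidate with total squared error ℓ. By (7), its criterion minus $\|\varepsilon\|^2$ lies between $\ell/2$ and $3\ell/2+4C_1m$. The selected candidate therefore has $\ell\le3\ell_*+8C_1m_*\le Cm_*$. Truncation does not increase the error, and it bounds the error by 4n on the remaining event. Hence $E\|\hat\mu-\mu\|^2\le Cm_*$, which proves (3). ∎

## Appendix C. Proof of Corollary 1 and Theorem 2

**Corollary 1.** Consider n + 1 independent observations. Replace each response by $2o_iY_i$, where the $o_i$ are independent Bernoulli(1/2) variables. The means are unchanged, and the new errors $(2o_i-1)\mu_i+2o_i\varepsilon_i$ satisfy A2 with 3L in place of L.

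Theorem 1 bounds the expected squared error at an independent, uniformly chosen position $i_0$. Conditioning on $o_{i_0}=0$ at most doubles this expectation. It leaves the law of the other variables unchanged, and it makes $Y_{i_0}$ irrelevant.

We therefore define $\hat\mu(x)$ as follows. Mask the n observed responses in this way, insert the pair (x, 0) at a random position, and report the fitted value at that position. ∎

**Theorem 2.** Since $V_j\le1$, condition (4) with $C_2\ge1$ gives $\gamma_n\le1$. We use defensive forecasting [22] with exponential weights, as in [10].

*The forecaster.* Let $c_l=-1+2l/n$ for $0\le l\le n$. Put $h_0=1$. For $l\ge1$, let $h_l$ equal 0 below $c_{l-1}$, equal 1 above $c_l$, and be linear in between. The *tests* are the functions $e(c,x)=\pm h_l(c)\psi(x)$, where ψ is a monomial of degree at most k. At time i, set

$$w_i(e)=\exp\Big\{\gamma_n\sum_{t<i}e(\hat y_t,X_t)(Y_t-\hat y_t)\Big\},\qquad G_i(c)=\sum_ew_i(e)\,e(c,X_i).$$

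Let $\hat y_i$ be a zero of the piecewise linear function $G_i$ in [−1, 1]. If there is none, let $\hat y_i=\pm1$ be the sign of $G_i$. In either case $G_i(\hat y_i)(\mu_i-\hat y_i)\le0$.

By A2, the total weight therefore grows in conditional expectation by a factor of at most $1+C\gamma_n^2$ per step. Markov's inequality gives, with probability at least $1-(np)^{-2}$,

$$\max_e\sum_ie(\hat y_i,X_i)(Y_i-\hat y_i)\le Cn\gamma_n.\tag{8}$$

*Its accuracy.* After translating F, we may assume $\xi(0)=0$. Then $|F|\le1$ on $[-1/L,1/L]$. Consequently its coefficients are bounded by C, and so are the roots of $F-c$ for $|c|\le1$.

Define $\tilde P_c(u)=\pm\prod(u-\xi^{-1}(\zeta))$. The product is over the real roots ζ of $F-c$, with multiplicity, and the sign is that of the leading coefficient of F. The omitted conjugate pairs contribute positive bounded factors to $f^*-c$, so

$$\tilde P_c\cdot(f^*-c)\ge C^{-1}(f^*-c)^2 .$$

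Between consecutive real critical values of F, the number of real roots is constant and each is monotone in c. The coefficients of $\tilde P_c$ are thus bounded and have total variation at most C on [−1, 1].

Let $\bar P(c,x)$ interpolate the values $\tilde P_{c_l}(x^T\alpha^*)$ linearly in c. Because $\|\alpha^*\|_1\le1$, it is a nonnegative combination of tests with total weight at most C. Moreover,

$$\bar P(c,X_i)(\mu_i-c)\ge C^{-1}(\mu_i-c)^2-C/n.$$

Combine (8) with the subgaussian martingale bound for $\sum_i\bar P(\hat y_i,X_i)\varepsilon_i$. With probability $1-O((np)^{-2})$, we obtain

$$\sum_i(\hat y_i-\mu_i)^2\le Cn\gamma_n.\tag{9}$$

*Selection.* Let $S_0=\sum_i(Y_i-\hat y_i)^2$, and let $S_j$ be the same quantity for the forecaster run without predictor j. For each of these p + 1 runs, martingale concentration gives, with probability $1-O((np)^{-2})$,

$$\sum_i(Y_i-\hat y_i)^2=\|\varepsilon\|^2+\sum_i(\hat y_i-\mu_i)^2+O(n\gamma_n).$$

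If $j\notin\mathcal A^*$, then (9) also applies to run j, so $S_j-S_0\le C_3n\gamma_n$ for a constant $C_3$.

If $j\in\mathcal A^*$, the forecast in run j depends only on the past and on $X_{i,-j}$. The conditional mean of $(\hat y_i-\mu_i)^2$ given the past is then at least $V_j$. Azuma's inequality yields $S_j-S_0\ge nV_j-C_3n\gamma_n$, after enlarging $C_3$ if necessary.

Take $C_2>2C_3$. With probability at least $1-C/n$, the set $\{j:S_j-S_0>C_3n\gamma_n\}$ equals $\mathcal A^*$. On that event, the estimators of Theorem 1 and Corollary 1 applied to this set coincide with those applied to $\mathcal A^*$. The complementary event adds at most C/n to the risk. ∎

## Appendix D. Proof of Lemmas 1–3

**Lemma 1(i).** Factor $F(x)-c=\pm\prod_j(x-\zeta_j)$ over the complex numbers. Put

$$\zeta_j'=\xi^{-1}(\operatorname{Re}\zeta_j)+\mathrm i\operatorname{Im}\zeta_j,\qquad P_c(u)=\pm\prod_j(u-\zeta_j').$$

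The numbers $|u-\zeta_j'|$ and $|\xi(u)-\zeta_j|$ agree within a factor L. Corresponding real factors have the same sign, and conjugate pairs give positive products.

**Lemma 1(ii).** Let $Z^*$ consist of the real parts of the values of F at its complex critical points. We claim that for real x,

$$|F'(x)|\ge2^{-k}\,d_{Z^*}(F(x))^{1-1/k}.$$

This is clear if F is linear. Otherwise, let $k'$ be the degree of F and ζ the critical point nearest to x. Factoring $F'$ shows that $|F'(x)|\ge|x-\zeta|^{k'-1}$, and that $|F'|\le2^k|F'(x)|$ on the segment from x to ζ. Hence $|F(x)-F(\zeta)|\le2^k|F'(x)|^{k'/(k'-1)}$. The claim follows because $d_{Z^*}\le1$.

On each of the at most k monotone branches of $f^*$, the preimage of I therefore has length at most $C\int_Id_{Z^*}(y)^{1/k-1}dy$. The integral is always at most $C|I|^{1/k}$. When $d_{Z^*}(c)\ge|I|$, it is also at most $C|I|\,d_{Z^*}(c)^{1/k-1}$.

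**Lemma 1(iii).** Choose a maximal set of points $t_j$ in the given union that are more than h apart. There are at most k of them. The intervals $N_j=[t_j-h,t_j+h]\cap[-1,1]$ cover the union, and each has length at least h. The Taylor polynomial $U_j$ at $t_j$ satisfies $|f^*(u)-U_j(u)|\le C|u-t_j|^\beta$. Put $q=\lceil\beta_1\rceil$.

We add the intervals one at a time, starting with $U_1$ on $N_1$. Suppose that Q has degree at most ℓ, where $\ell\ge q$, and is within $Ch^\beta$ of $f^*$ on $N_1,\dots,N_{j-1}$. Relabel these intervals so that $d_i=|t_i-t_j|$ is nondecreasing, and set

$$\chi_0(u)=\prod_{i<j}\Big(\frac{u-t_i}{t_j-t_i}\Big)^{q2^{i-1}},\qquad \chi=(1-\chi_0)^\ell,\qquad \tilde Q=\chi Q+(1-\chi)U_j .$$

Then $f^*-\tilde Q=\chi(f^*-Q)+(1-\chi)(f^*-U_j)$.

Consider $N_i$ with $i<j$. In absolute value, the i-th ratio is at most $h/d_i$, the earlier ratios are at most $3d_i/h$, and the later ones are at most 3. The earlier exponents sum to $q2^{i-1}-q$, so $|\chi_0|\le C(h/d_i)^q$. It follows that $|\chi|\le C$ and $|1-\chi|\le C(h/d_i)^q$. Since $|f^*-U_j|\le Cd_i^\beta$, the error is $O(h^\beta)$.

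On $N_j$ we have $|1-\chi_0|\le Ch/d_1$, so $|\chi|\le C(h/d_1)^\ell$. The polynomial $Q-U_1$ is $O(h^\beta)$ on $N_1$. By Lagrange interpolation, it is $O(h^\beta(d_1/h)^\ell)$ on $N_j$. The same bound holds there for $f^*-U_1$, and the error is again $O(h^\beta)$.

After at most k steps, the degree is bounded in terms of k and q. The final polynomial is bounded on a subinterval of [−1, 1] of length h, which gives the coefficient bound. ∎

**Lemma 2.** Consider a call of Algorithm 1 in which $\mu_i\in I$ for all $i\in S$. Vectors are restricted to the current S. The rank of Π is at most 2JD.

For a unit vector e in the range of Π, we have $e_i^2\le\Pi_{ii}$. Since $1\le\lambda\le N$,

$$\sum_ie_i^2/\pi_i\le N/\lambda,\qquad \max_i|e_i|/\pi_i\le\sqrt{N/\lambda}.$$

Given the history, the $z_i$ are independent, with means $\mu_i-g_i$ and $E|z_i|^l\le l!\,C^l\pi_i^{1-l}$ for $l\ge2$. Bernstein's inequality gives $|e^T(z-\mu+g)|\le\sqrt{N/\lambda}\,\log^2n$ w.o.p. Summing the squares over an orthonormal basis of the range yields

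$$\|\Pi z-\Pi(\mu-g)\|\le\delta\sqrt N .$$

The vector v with entries $v_i=P_{g_i}(u_i)$ lies in the range of Π. By Lemma 1(i), if $g\ne\mu$ then

$$\|\Pi(\mu-g)\|\ge v^T(\mu-g)/\|v\|\ge L^{-2k}\|\mu-g\|.$$

Projecting onto I and deleting coordinates do not increase the error, and rounding adds at most $\delta\sqrt N$. One pass of step B therefore replaces $\|\mu-g\|$ by at most

$$(1-L^{-4k})^{1/2}\|\mu-g\|+2\delta\sqrt N.$$

After the last pass, $\|\mu-g\|\le C\delta\sqrt N$.

Now form v and Π from the final S and g. An observation moved in step C satisfies

$$|\mu_i-g_i|\le L^k|v_i|\le L^k\sqrt{\Pi_{ii}}\,\|v\|\le C|I|\sqrt{D/J}\le|I|/8 .$$

Its new midpoint is within $|I|/8$ of $g_i$, and its new interval has half-length $|I|/4$. That interval contains $\mu_i$, and the first claim follows by induction.

Since $\operatorname{tr}\Pi\le2JD$, at most N/2 observations remain after a call. There are thus at most $C\log n$ calls for each interval. In each pass $\sum_i\pi_i\le3\lambda JD$, so w.o.p. at most $6\lambda JD$ observations are sampled. Including the fewer than λ left at the end, the number read is at most

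$$C\lambda JD\log^3n\le CD^6\log^{12}n/|I|^2\le\Lambda/|I|^2.\qquad∎$$

**Lemma 3.** *The smoothers.* Let $\iota_x$ denote contraction with x, the adjoint of $\psi\mapsto x\wedge\psi$. For any r-vector ψ and any orthonormal basis $(e_i)$,

$$\|x\wedge\psi\|^2+\|\iota_x\psi\|^2=\|x\|^2\|\psi\|^2,\qquad \sum_i\|\iota_{e_i}\psi\|^2=r\|\psi\|^2 .$$

Suppose $H_b$ is positive definite. The padding ensures $T_b\ne0$, so $t_b>0$. Writing $H_b^{-1}=\sum_l\omega_l\omega_l^T$, we get

$$x^T\Gamma_bx=\frac{\sum_l\|\iota_xT_b\omega_l\|^2}{\sum_l\|T_b\omega_l\|^2}.$$

The numerator vanishes when x is orthogonal to the columns of $\Phi_b$. Consequently,

$$0\preceq\Gamma_b\preceq\Pi_b,\qquad \operatorname{tr}\Gamma_b\le r.\tag{10}$$

Write $H_{b+1}=H_b^{1/2}(\mathrm{Id}+\eta G_b)H_b^{1/2}$. The matrix $G_b$ is the difference of two positive semidefinite matrices, with traces $\min(\hat\rho_b,16B)$ and $v_b+\tau\le2B$. Its trace norm is at most 18B, so $\|\eta G_b\|\le1/2$ and $H_{b+1}$ is positive definite. The inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ then gives

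$$\log\det H_{M+1}\ge\eta\,\Xi-M/(4m).\tag{11}$$

Let $E_b$ denote expectation given the history before group b is read, and put $s_b=\sum_i(\Pi_b)_{ii}\sigma_i^2$. Both $\|\Pi_b\varepsilon_b\|^2$ and $\sum_i(\Pi_b)_{ii}y_{bi}^2$ have conditional subexponential norm at most CD. Truncation at B changes the mean of the latter by at most one. Also, $\sum_i(\Pi_b)_{ii}\nu_{bi}^2\le D/m^2\le1$. Therefore

$$|E_bv_b-s_b|\le1,\qquad\text{and w.o.p.}\quad\max_b\|\Pi_b\varepsilon_b\|^2\le B.\tag{12}$$

*Part (i).* Put $\rho_b=\nu_b^T(\Pi_b-\Gamma_b)\nu_b$, which is determined before group b is read. Call b *light* if $\rho_b\le9B$, and *heavy* otherwise.

By (10), $\hat\rho_b=y_b^T(\Pi_b-\Gamma_b)y_b$. On the event in (12), we thus have $|\hat\rho_b^{1/2}-\rho_b^{1/2}|\le B^{1/2}$. Light groups then have $\hat\rho_b\le16B$, and heavy groups have $\min(\hat\rho_b,16B)-v_b\ge3B$.

For light groups, (10) and (12) give

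$$E_b(\hat\rho_b-v_b)\ge\rho_b-rL^2-1,\qquad E_b\,\varepsilon_b^T\Gamma_b\varepsilon_b\le rL^2,\qquad E_b\,\varepsilon_b^T(\Pi_b-\Gamma_b)\nu_b=0 .$$

Each of these three variables has conditional subexponential norm at most CB. Their conditionally centered sums over the light groups therefore have bounded moment generating functions at $\pm c/(B\sqrt m)$. W.o.p., each centered sum is at most $B\sqrt m\log^2n\le m$ in absolute value.

If $\Xi\le m$, it follows that

$$\sum_{b\text{ light}}\rho_b+B\cdot\#\{b\text{ heavy}\}+\sum_{b\text{ light}}\varepsilon_b^T\Gamma_b\varepsilon_b+\Big|\sum_{b\text{ light}}\varepsilon_b^T(\Pi_b-\Gamma_b)\nu_b\Big|\le Cm.\tag{13}$$

For a light group,

$$\hat\nu_b-\Pi_b\nu_b=\Gamma_b\varepsilon_b-(\Pi_b-\Gamma_b)\nu_b,$$

whose squared norm is at most $2\varepsilon_b^T\Gamma_b\varepsilon_b+2\rho_b$.

For a heavy group, both cases of step C give $\|\hat\nu_b-z_b\|^2\le16B$. Hence $\|\hat\nu_b-\Pi_b\nu_b\|\le5\sqrt B$ and $|\varepsilon_b^T(\hat\nu_b-\Pi_b\nu_b)|\le5B$. Summing over b and using (13) proves (i).

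*Part (ii).* Let $\omega_*$ be the wedge product of the columns of $\binom{W}{\mathrm{Id}_r}$, so that $\|\omega_*\|\le n^C$. Then $T_b\omega_*$ is the wedge product of the columns of $\binom{\Phi_bW}{n^{-3r}\mathrm{Id}_r}$, and

$$\omega_*^TA_b\,\omega_*=\det(W^T\Phi_b^T\Phi_bW+n^{-6r}\mathrm{Id}_r)\ge n^{-6r^2}.$$

The ratio $\|z_b\wedge T_b\omega_*\|^2/\|T_b\omega_*\|^2$ is the squared distance from the padded $z_b$ to the span of those columns. It is at most $\|z_b-\Phi_bWa_b\|^2+1$. By (12), the conditional mean of this bound is at most

$$(\tau-2)+s_b+1\le\tau+E_bv_b .$$

Since $\kappa_b\le1$ and $t_b$ is determined before group b is read, $\omega_*^TH_b\,\omega_*$ is a positive supermartingale. By the maximal inequality, it stays below $n^C$ with probability at least $1-1/n$.

On that event, the inequality $H_b^{-1}\succeq\omega_*\omega_*^T/(\omega_*^TH_b\,\omega_*)$ gives $t_b\ge n^{-C}$ for all b. In addition, $\|A_b\|\le n^C$, and w.o.p. $\|R_b(z_b)\|\le\|z_b\|^2\|A_b\|\le n^C$. Hence $\|H_{M+1}\|\le n^C$ and $\log\det H_{M+1}\le CK\log n$. By (11) and (5),

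$$\Xi\le CBK\sqrt m\,\log n\le\Lambda\sqrt m\le m.\qquad∎$$

## Appendix E. Proof of Propositions 1 and 2

**Proposition 1.** Write $f'=Pe$, where P is the polynomial. Divide [−1, 1] into pieces at the zeros of P.

A dense subspace of a Banach space meets every closed affine subspace of finite codimension in a dense subset. There is therefore a polynomial R, so close to e that it has no zeros on [−1, 1], for which PR and Pe have the same integral over every piece. Put $F(u)=f(-1)+\int_{-1}^uPR$.

On each piece, f and F are strictly monotone with the same endpoint values. Thus $\xi=F^{-1}\circ f$ maps the piece increasingly onto itself. Suppose P vanishes to order $q\ge0$ at an endpoint t. Near t, both $|f(u)-f(t)|$ and $|F(u)-F(t)|$ are comparable to $|u-t|^{q+1}$, so $|\xi(u)-t|$ is comparable to $|u-t|$. It follows that $\xi'=f'/F'(\xi)$ is bounded above and away from zero.

Extend ξ linearly to the real line, and rescale it so that the leading coefficient of F becomes ±1. ∎

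**Proposition 2.** Given quadruples of elements of $\{1,\dots,p\}$, it is NP-complete to decide whether some $\sigma\in\{\pm1\}^p$ sums to zero on each quadruple. This is a case of Schaefer's theorem [17].

Let $e_j$ be the coordinate vectors. Use the following design points and responses:

- the points $te_j$, where t runs over the multiples of $1/(100p^{A+2})$ in [−1, 1], with response $t^2/p^2$;
- for each quadruple, the average of its four coordinate vectors, with response 0.

If a solution σ exists, these data follow the model with $\alpha^*=\sigma/p$. Repeat all the points a sufficiently large polynomial number of times. By Markov's inequality, with probability at least 2/3 the procedure fits every point to within $0.01/p^2$.

On that event, let $a=\max_j|\hat\alpha_j|$ and $G(v)=p^2\hat f(av)$. The points on a maximizing axis, together with the Lipschitz bound, give $|G(v)-v^2|\le0.03$ on [−1, 1]. In particular, $a>0$.

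The point $e_j$ then forces $|\hat\alpha_j|/a\ge0.97$. Each quadruple forces the average of its four values $\hat\alpha_j/a$ to have absolute value at most 0.2. The average of the four signs is a multiple of 1/2 lying within 0.23 of zero, so it is zero. Thus $\operatorname{sign}(\hat\alpha)$ is a solution, and this can be checked in polynomial time. ∎
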